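\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mask}{\mathsf{M}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Multi-Agent Off-Policy TD Learning with Small Memory\\ Requires Exponentially Many Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient TD methods, including their decentralized versions, are preferred to least-squares TD (LSTD) because they store $O(d)$ numbers instead of $d^2$. We prove that in off-policy evaluation this saving can cost exponentially many samples, whatever the algorithm. We construct problems with $M$ agents, effective horizon $2H$, well-conditioned features, constant mixing time, local importance ratios at most $2$ and a linear value function. For any word length $p\ge d^2$, LSTD solves them with $O(d)$ samples and $O(d^2)$ words. Every algorithm with $d^{3/2-\delta}$ words needs $\Omega(2^{MH})$ samples, for all $MH\le d^{\delta/4}$, and on these problems this is tight up to a factor $O(d)$. Since memory is counted in words, the bound covers algorithms that keep almost $\sqrt d$ vectors at the full precision of the data. The proof also gives a lower bound of $2^{d^{\delta/4}}$ samples for Gaussian linear regression, with or without noise, against $d^{3/2-\delta}\log\kappa$ bits of memory, for every bound $\kappa\ge 2^{d^2}$ on the condition number.
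\end{abstract}

\section{Introduction}

Policy evaluation with $d$ linear features can be done in two ways. LSTD \cite{bb} accumulates a $d\times d$ matrix and solves a linear system. TD-type methods update a few vectors. The second approach dominates in multi-agent reinforcement learning (MARL), where agents must store and exchange their parameters.

With on-policy data, little is lost by this choice. If the features are well conditioned and the chain mixes quickly, TD(0) needs a number of samples polynomial in the dimension and the horizon \cite{brs}. With off-policy data TD(0) can diverge \cite{baird}, and much work has gone into replacements with comparable memory. Examples are TD with gradient correction (TDC) \cite{tdc}, emphatic TD \cite{etd} and low-rank LSTD \cite{gpw}.

Chen, Zhou and Chen \cite{czc} designed a decentralized TDC whose sample complexity $O(\epsilon^{-1}\ln\epsilon^{-1})$ is nearly optimal in the accuracy $\epsilon$. Its hidden constant is polynomial in the joint importance ratio and in the inverse smallest singular value of the TD matrix. These can be exponential in the number of agents and in the horizon, even on problems that LSTD solves at once. This raises two questions.
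\begin{itemize}
\item \emph{Q1: Can some off-policy algorithm with nearly linear memory match the sample complexity of LSTD up to polynomial factors, at least when the features are well conditioned?}
\item \emph{Q2: If not, is the obstacle only numerical precision, so that it disappears when each stored number may be as long as LSTD requires?}
\end{itemize}
Both answers are negative.

\subsection{Our Contributions}

Theorem~\ref{thm:rl} gives off-policy problems on which every algorithm with $d^{3/2-\delta}$ words needs $\Omega(2^{MH})$ samples, while LSTD needs $O(d)$. The algorithm may be centralized and randomized, may read each transition exactly, and may use unlimited computation. On these problems, therefore, the exponential dependence on the horizon and on the number of agents is caused by memory alone.

The theorem follows from an indistinguishability result for Gaussian streams (Theorem~\ref{thm:core}), which also applies to linear regression (Corollary~\ref{cor:reg}). Its proof has three parts.
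\begin{itemize}
\item We hide a signal under polynomially many nested random linear masks. Each mask increases the dimension additively.
\item We show that a computation with small memory sees masked data only through a few rows and columns, even if its initial state depends on the masks.
\item We prove an interpolation identity that rewrites such a computation as a signed function of a few samples. The argument can then be repeated, and every two masks double the time needed.
\end{itemize}
Three limitations should be noted. The memory exponent is $3/2$ and not $2$. The hard instances use numbers with at least $d^2$ bits. Their state space is compact but not finite.

\subsection{Related Works}

\textbf{Policy evaluation.} Decentralized TD methods are analyzed in \cite{sun,czc,hairi}. The exponential lower bound of \cite{wfk} for off-policy evaluation is statistical, so it applies to LSTD too. LSTD is separated from one iterative method, fitted Q-iteration, in \cite{pkbk}. Our separation is from all algorithms with small memory.

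\textbf{Memory and samples.} Raz \cite{raz} proved that learning parities needs quadratic memory or exponentially many samples. For isotropic Gaussian regression to error $\epsilon$, Sharan, Sidford and Valiant \cite{ssv} proved that $d^2/4$ bits force $\Omega(d\log\log\epsilon^{-1})$ samples. This was recently improved to $\Omega(d\log\epsilon^{-1})$ for $O(d^2)$ bits \cite{oai}. Quadratic space bounds for short streams appear in \cite{dks}. These real-valued results give sample bounds polynomial in the dimension and precision, for memory that does not grow with the precision. Ours is exponential, for memory that does. It does not settle the conjecture in \cite{ssv}, which concerns polynomial condition numbers. A fixed integer system that can be reread is solvable in nearly linear space \cite{lny}, so fresh samples are essential here.

Memory lower bounds for optimization oracles are proved in \cite{mssv,blanchard,mns}. Nested constructions whose costs multiply across scales appear in \cite{blanchard,bsls}. Those lower bounds follow the queries of the algorithm, and a sample stream has no queries.

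\textbf{Techniques.} Splitting a distribution into a structured and a spread part is an idea from lifting theorems \cite{glmwz} and from presampling in cryptography \cite{cdgs}. Our energy estimates adapt the Fourier method for projection and slicing theorems \cite{mattila}. High moments of random projections are used in \cite{ssv}. The interpolation step rests on Lagrange interpolation for symmetric polynomials \cite{cl}.

\section{Policy Evaluation in Multi-Agent RL with Bounded Memory}

We follow the setting of \cite{czc}. There are $M$ agents with a shared state $s_t$. Agent $i$ draws its action from a behavior policy $\pi_b^{(i)}$ and has a target policy $\pi^{(i)}$. Its local importance ratio is $\pi^{(i)}/\pi_b^{(i)}$, and $\rho_t$ is the product of these ratios at time $t$. Let $R_t$ be the average reward of the agents. The goal is to approximate
\[
V^\pi(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^tR_t\,\Big|\,s_0=s\Big]
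\]
by $\phi(s)^\top\theta$, where $\phi(s)\in\R^d$. Put
\[
A_t=\rho_t\phi(s_t)\big(\gamma\phi(s_{t+1})-\phi(s_t)\big)^\top,\qquad b_t=\rho_tR_t\phi(s_t),
\]
and let $A,b$ be their means under the stationary behavior distribution $\mu_b$. The target parameter is $\theta^*=-A^{-1}b$. LSTD solves $(\sum_tA_t)\theta+\sum_tb_t=0$.

\textbf{Learners.} A \emph{learner with $S$ bits} has a state in $\{0,1\}^S$. At each time it reads one input exactly and moves to a new state. The update is an arbitrary randomized Borel map, which may depend on time. The output is a randomized function of the final state. For policy evaluation, the input is the entire transition, including all actions and rewards.

A \emph{word} is $p$ bits. A decentralized algorithm is a learner whose state is the joint state of the agents, however much they communicate. For example, decentralized mini-batch TDC can be run in $O(Md)$ words by accumulating its batch sums online.

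\section{Nested Masks and the Hard Instances}

Fix $\delta\in(0,1/2)$. Throughout, $d$ is sufficiently large in terms of $\delta$, and $p\ge d^2$. Set
\[
L=\lceil d^{\delta/4}\rceil,\qquad h=\Big\lfloor\frac d{200(L+1)}\Big\rfloor,\qquad k=100h,\qquad \eta=2^{-p/(5L)}.
\]

\subsection{Nested Masks}

A matrix $U\in\R^{n\times k}$ is \emph{admissible} if $\|U\|_F\le d^2$. A \emph{key} is a standard Gaussian matrix conditioned to be admissible. Masking $u\in\R^n$ with $U$ produces the stacked vector
\[
(z;\,Uz+\eta u)\in\R^{k+n},\qquad z\sim N(0,I_k)\text{ fresh}.
\]
If $u\sim N(0,\Sigma)$, we write $\mask_U\Sigma$ for the covariance of the result.

Draw independent keys $U_1,\dots,U_{2L+1}$ of matching sizes, once for the whole stream. The \emph{tower} over a $k\times k$ covariance $\Sigma$ is the centered Gaussian law with covariance $\mask_{U_1}\cdots\mask_{U_{2L+1}}\Sigma$. Its dimension is $(2L+2)k\le d$. When a larger dimension is needed, we prepend independent standard normal coordinates. Before this padding, a sample has the form
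\begin{equation}\label{eq:tower}
\mathsf T\,(z_1;\ \eta z_2;\ \dots;\ \eta^{2L}z_{2L+1};\ \eta^{2L+1}u),\qquad \|\mathsf T^{\pm1}\|_{\rm op}\le(2d^2)^{2L+1},
\end{equation}
where $\mathsf T$ is block lower triangular with identity diagonal blocks.

\subsection{The Multi-Agent MDP}\label{sec:mdp}

Draw a uniform sign $\chi$. Let $\Sigma^\chi$ be the covariance of $(g_1,\dots,g_{k-1},\chi g_{k-1})$, where the $g_i$ are independent standard normals. Take a sample $(x,y)\in\R^d\times\R$ of the padded tower over $\Sigma^\chi$, and multiply its first $d-1$ coordinates by $2^d$. By \eqref{eq:tower}, there is a vector $\theta^*$, determined by $\chi$ and the keys, with
\begin{equation}\label{eq:theta}
y=x^\top\theta^*,\qquad \theta^*_d=\chi,\qquad\|\theta^*\|\le2 .
\end{equation}
We check in Appendix~\ref{app:rl} that this vector is the target parameter. Define
\[
(\bar x,\bar y)=\frac{(x,y)}{8H(1+\|(x,y)\|)},\qquad \gamma=1-\frac1{2H}.
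\]

A state is a level in $\{0,\dots,H\}$ together with its feature vector $\phi$. There is also a terminal state with $\phi=0$. Each agent has actions $0$ and $1$, and all agents receive the same reward.
\begin{itemize}
\item If some agent plays $0$, the reward is $0$ and the process \emph{resets} to level $0$, with $\phi$ uniform on $\{\pm1/(4\sqrt d)\}^d$. The trajectory starts from this distribution.
\item If all play $1$ at a level below $H$, a fresh $(\bar x,\bar y)$ is drawn. The reward is $\bar y$, the level increases by one, and $\phi'=(\phi-\bar x)/\gamma$.
\item If all play $1$ at level $H$ or at the terminal state, the reward is $\phi^\top\theta^*$ and the next state is terminal.
\end{itemize}
The target policies always play $1$. The behavior policies are uniform, except that agents $2,\dots,M$ play $1$ at level $0$.

\section{Finite-Time Lower Bounds}

The instances satisfy the following conditions. The first three are quantitative forms of assumptions made in \cite{czc}.

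\begin{assum}\label{a:first}
From any state, the behavior chain at time $t$ is within $2^{-t}$ of $\mu_b$ in total variation.
\end{assum}
\begin{assum}
We have $\|\phi(s)\|\le1$ and $\E_{\mu_b}[\phi\phi^\top]\succeq I/(32d)$, and $A$ is invertible.
\end{assum}
\begin{assum}
Rewards and local importance ratios are at most $2$ in absolute value.
\end{assum}
\begin{assum}\label{a:last}
We have $V^\pi(s)=\phi(s)^\top\theta^*$ for all $s$, and $\|\theta^*\|\le2$.
\end{assum}

\subsection{Off-Policy Evaluation}

\begin{theorem}\label{thm:rl}
Let $M,H\ge1$ and $MH\le d^{\delta/4}$. Every instance of Section~\ref{sec:mdp} satisfies Assumptions \ref{a:first}--\ref{a:last}. If a learner has at most $d^{3/2-\delta}$ words and reads at most $2^{MH}/10$ transitions, then its output $\widehat\theta$ satisfies
\[
\PP\big(\|\widehat\theta-\theta^*\|\le1/2\big)\le0.6 .
\]
The probability is over the instance, the trajectory and the learner's randomness.
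\end{theorem}

Taking $M=1$ gives a bound exponential in the horizon with $\rho_t\le2$. Taking $H=1$ gives a bound exponential in the number of agents with $\gamma=1/2$. The next result shows that memory is the cause and that the exponent is right.

\begin{proposition}\label{prop:upper}
On every instance of Section~\ref{sec:mdp}, the following hold.
\begin{enumerate}
\item LSTD, applied to the first $d$ transitions from level $0$ to level $1$, finds $\theta^*$ to error $2^{-p}$ using $O(d^2)$ words and $10d$ samples, with probability $1-e^{-\Omega(d)}$.
\item A learner with $O(d)$ words reaches error $1/2$ using $O(d\,2^{MH})$ samples, with probability $0.9$.
\end{enumerate}
\end{proposition}

\subsection{Gaussian Streams}

Let $\cK_n$ be the set of $n\times n$ positive semidefinite matrices with trace at most $d^5$. Masking with an admissible key maps $\cK_n$ into $\cK_{n+k}$.

\begin{theorem}\label{thm:core}
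Consider a learner with at most $2d^{3/2-\delta}$ words that runs for at most $2^L$ steps, reads at most $L$ independent tower samples per step, and then accepts or rejects. Let $\alpha(\Sigma)$ be its acceptance probability on the tower over $\Sigma$, averaged over the keys. Then
\[
\sup_{\Sigma,\Sigma'\in\cK_k}|\alpha(\Sigma)-\alpha(\Sigma')|=o(1)\qquad(d\to\infty),
\]
uniformly over $p$ and the learner.
\end{theorem}

The proof studies the transition matrix of a block of steps as a function of the input covariance. Below $2\ell$ masks, a block of $2^\ell$ steps is close to the mean of a signed function of fewer than $\sqrt d$ samples. Joining two blocks doubles the number of samples. Two more masks make the joined block nearly of low rank, and interpolation then restores the original number of samples.

\begin{corollary}\label{cor:reg}
Fix $\sigma\ge0$. Consider independent samples $x\sim N(0,\Sigma)$ in $\R^d$ with labels $y=x^\top\theta^*+N(0,\sigma^2)$. There is a distribution over $(\Sigma,\theta^*)$, with $\E(x^\top\theta^*)^2=1$ and condition number at most $2^p$, with the following property. Every learner with at most $d^{3/2-\delta}p$ bits and fewer than $2^{d^{\delta/4}}$ samples has $(\widehat\theta-\theta^*)^\top\Sigma(\widehat\theta-\theta^*)>1/4$ with probability $1-o(1)$.
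\end{corollary}

For comparison, ordinary least squares reaches this accuracy with $O((1+\sigma^2)d)$ samples for every $\Sigma$.

\section{Conclusion}

No algorithm with nearly linear memory can match LSTD on all off-policy problems, even up to factors polynomial in the dimension and the word length. This remains so when the features, the mixing time and the local importance ratios are all benign. Our proof does not extend to $d^{2-\delta}$ words or to short words.

\begin{thebibliography}{99}\small
\bibitem{baird} L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.
\bibitem{brs} J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. COLT, 2018.
\bibitem{blanchard} M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.
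\bibitem{bb} S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. Machine Learning, 1996.
\bibitem{cl} W. Chen, J. Louck. Interpolation for symmetric functions. Advances in Mathematics, 1996.
\bibitem{czc} Z. Chen, Y. Zhou, R. Chen. Multi-agent off-policy TD learning: finite-time analysis with near-optimal sample complexity and communication complexity. arXiv:2103.13147.
\bibitem{cdgs} S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. EUROCRYPT, 2018.
\bibitem{dks} Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
\bibitem{gpw} C. Gehring, Y. Pan, M. White. Incremental truncated LSTD. IJCAI, 2016.
\bibitem{glmwz} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM J. Computing, 2016.
\bibitem{hairi} Hairi, Z. Zhang, J. Liu. Sample and communication efficient fully decentralized MARL policy evaluation via a new approach: local TD update. arXiv:2403.15935.
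\bibitem{kks} J. Kahn, J. Koml\'os, E. Szemer\'edi. On the probability that a random $\pm1$-matrix is singular. J. AMS, 1995.
\bibitem{bsls} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137.
\bibitem{lny} Y. Liu, H.-A. Nguyen, J. Yang. Numerical linear algebra in linear space. arXiv:2507.02433.
\bibitem{mssv} A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.
\bibitem{mattila} P. Mattila. \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge University Press, 2015.
\bibitem{mns} M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
\bibitem{oai} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
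\bibitem{pkbk} J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. JMLR, 2023.
\bibitem{raz} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.
\bibitem{ssv} V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
\bibitem{sun} J. Sun, G. Wang, G. Giannakis, Q. Yang, Z. Yang. Finite-sample analysis of decentralized temporal-difference learning with linear function approximation. arXiv:1911.00934.
\bibitem{tdc} R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesv\'ari, E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.
\bibitem{etd} R. Sutton, A. R. Mahmood, M. White. An emphatic approach to the problem of off-policy temporal-difference learning. JMLR, 2016.
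\bibitem{wfk} R. Wang, D. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.
\end{thebibliography}

\appendix

\section{Notations and Summary of Constants}

\subsection*{Constants}
Set
\[
r=\lceil d^{(1-\delta)/2}\ln d\rceil,\quad m=20r\lceil d/h\rceil,\quad Q=4m,\quad \nu=\lfloor h/(2Q)\rfloor,\quad\beta=e^{-d^{7/4}}.
\]
The letter $K$ denotes a quantity at most $\exp(O(d^{3/2}\ln d))$, which may change between occurrences. All implied constants depend only on $\delta$. In particular, $K$ absorbs every factor $d^{O(dQ)}$. For $S\le2d^{3/2-\delta}p$, the definitions give
\begin{equation}\label{eq:par}
2^S\le\eta^{-rh},\quad mQ=o(h),\quad rQ=o(h^2/d),\quad K=\eta^{-o(1)},\quad K\eta^{1/3}=o(\beta),\quad K^L\beta=o(1).
\end{equation}
Matrix norms are Frobenius norms, except that $\|\cdot\|_\infty$ is the largest absolute row sum.

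\subsection*{Kernels}
A \emph{kernel} in dimension $n$ is a Borel map $\Phi$ from $n\times n$ covariances to real $2^S\times2^S$ matrices. Below, $G$ ranges over $n\times n$ matrices.

A kernel has a \emph{$q$-sample representation with bound $K$} if
\[
\Phi(GG^\top)=\E\,F(GZ,Z^\top Z),\qquad\sup\|F\|_\infty\le K,
\]
where $Z\in\R^{n\times q}$ is standard Gaussian. The entries of $F$ may be negative. When kernels are multiplied, the sample counts add and the bounds multiply.

A kernel has \emph{rank $m$} if each entry of $\Phi(GG^\top)$ is a finite sum of mixtures of expressions
\[
\E\,f(B^\top GO,\ GOC).
\]
Here $O$ is Haar orthogonal, the Borel functions $f$ are uniformly bounded, and $B,C$ have at most $m$ columns in total. The mixing laws of $(f,B,C)$ do not depend on $G$.

\subsection*{Families and shapes}
Write $X=(Z;Y)\in\R^{(k+n)\times Q}$. A \emph{family} is a finite collection $(g_v)$ of real Borel functions of $X$, supported in the unit ball, with $\sum_v|g_v|\le1$. Given $U\in\R^{n\times k}$, define
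\[
P_g(y)=\int g(Z;UZ+y)\,dZ,\qquad\text{so that}\qquad\widehat{P_g}(\Xi)=\int g(X)e^{-i\langle\Xi,Y-UZ\rangle}dX .
\]
Let $\tau_\Delta$ denote translation by $\Delta$.

A \emph{shape} is a $Q\times Q$ matrix $\Gamma\succeq I$. We put $\|X\|_\Gamma=\|X\Gamma^{1/2}\|$ and let $\ball_\Gamma$ be the unit ball of this norm. In $\R^{a\times Q}$ its volume is $\det(\Gamma)^{-a/2}$ up to a factor $K$. Finally, $\cG=\{I+NN^\top:N\in\mathbb Z^{Q\times Q}\}$.

\section{Proof of Theorem~\ref{thm:rl}}\label{app:rl}

\begin{proof}
We first check the assumptions. From every state the behavior chain resets with probability at least $1/2$. This gives the mixing bound. It also gives level $0$ stationary mass at least $1/2$, so $\E_{\mu_b}[\phi\phi^\top]\succeq I/(32d)$. Since $\gamma^{-H}\le2$, every feature has norm at most $2(1/4+1/8)<1$. The bounds on rewards and ratios follow directly.

Under the target policy every reward equals $(\phi-\gamma\phi')^\top\theta^*$. Telescoping gives $V^\pi=\phi^\top\theta^*$, and taking expectations gives $A\theta^*+b=0$. Since $\bar x$ is symmetric,
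\[
A=-\mu_b(\text{level }H)\;\E[\phi\phi^\top\mid\text{level }H].
\]
At level $H$ the feature is $\gamma^{-H}$ times the reset feature plus an independent symmetric vector. Its second moment is thus at least $I/(16d)$, and $A$ is invertible.

Now take a learner that reads $T\le2^{MH}/10$ transitions. We build a test for $\chi$ from tower samples. Each step of the test simulates the trajectory from one reset to the next and feeds these transitions to the learner. This uses at most $H\le L$ tower samples. Between steps, the test stores the learner's state, a transition counter and the $d$ signs of the next reset feature. This fits in $2d^{3/2-\delta}$ words.

The test cannot simulate the transition in which all agents play $1$ at level $H$, so in that case it stops and guesses. This has probability $2^{-MH-1}$ per step. At most $T\le 2^L$ steps are needed, so the total probability is at most $1/20$. Otherwise the test outputs the sign of $\widehat\theta_d$.

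By \eqref{eq:theta}, this sign equals $\chi$ whenever $\|\widehat\theta-\theta^*\|\le1/2$. By Theorem~\ref{thm:core}, the test is correct with probability $1/2+o(1)$. Hence the learner succeeds with probability at most $1/2+1/20+o(1)\le0.6$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Given the past, each pair of consecutive transitions contains one from level $0$ to level $1$ with probability at least $1/4$. So $10d$ samples contain $d$ such transitions with probability $1-e^{-\Omega(d)}$. Let $F$ and $X$ be the matrices whose rows are the corresponding vectors $\phi$ and $\bar x$. The LSTD equation is $F^\top X\theta=F^\top X\theta^*$.

The matrix $F$ is a scaled random sign matrix. It is invertible with probability $1-e^{-\Omega(d)}$ \cite{kks}, and then $\sigma_{\min}(F)\ge d^{-O(d)}$ by integrality. Up to row scalings, $X$ is a standard Gaussian matrix times a fixed matrix whose smallest singular value is at least $2^{-O(p)}$, by \eqref{eq:tower}. Thus $\sigma_{\min}(F^\top X)\ge2^{-O(p)}$ with probability $1-e^{-\Omega(d)}$. Arithmetic with $O(p)$ bits then solves the system to error $2^{-p}$.

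For the second claim, start from $\theta=0$. Whenever all agents play $1$ at level $H$, update $\theta\leftarrow\theta+\phi(R_t-\phi^\top\theta)$. Each update multiplies $\E\|\theta-\theta^*\|^2$ by at most $1-1/(16d)$. Hence $O(d)$ updates suffice, and each takes $O(2^{MH})$ transitions in expectation. Rounding to $p$ bits has a negligible effect.
\end{proof}

\section{Proof of Theorem~\ref{thm:core}}

\begin{proof}
We may assume that there are exactly $2^L$ steps, each reading $2m\ge L$ samples. For $0\le\ell\le L$, divide the steps into consecutive blocks of length $2^\ell$. For such a block, let $\Phi(\Sigma)$ be its transition matrix when the samples have covariance $\mask_{U_1}\cdots\mask_{U_{2\ell}}\Sigma$.

Put $a_0=0$ and $a_{\ell+1}=3a_\ell+4^{-L}$, so that $a_\ell\le(3/4)^L$. Let $J,J_\cI,c_\cI,\varepsilon$ be as in Lemma~\ref{lem:interp}. Let $K_0$ be the largest value of $2\sum_\cI|c_\cI|$ over the dimensions that occur.

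We prove the following by induction. For each block there is a kernel $\widehat\Phi$, depending only on the first $2\ell$ keys, that has a $2m$-sample representation with bound $K_0$ and satisfies
\begin{equation}\label{eq:ind}
\E\big(\|\Phi(\Sigma)-\widehat\Phi(\Sigma)\|_\infty-a_\ell\big)_+\le K^\ell\beta\qquad\text{for every }\Sigma\in\cK .
\end{equation}
For $\ell=0$, take $\widehat\Phi=\Phi$.

\emph{Joining two blocks.} Consider a block of length $2^{\ell+1}$ with kernel $\Phi$, whose halves have kernels $\Phi_1,\Phi_2$. Then $\Phi(\Sigma)=(\Phi_1\Phi_2)(\Sigma_1)$, where $\Sigma_1=\mask_{U_{2\ell+1}}\mask_{U_{2\ell+2}}\Sigma$ is independent of the first $2\ell$ keys. Let $e_i=\|\Phi_i(\Sigma_1)-\widehat\Phi_i(\Sigma_1)\|_\infty\le K$. Since the $\Phi_i$ are stochastic, the error of $\widehat\Phi_1\widehat\Phi_2$ at $\Sigma_1$ is at most
\[
e_1+e_2+e_1e_2\le3a_\ell+K\sum_{i=1}^2(e_i-a_\ell)_+ .
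\]
The product $\widehat\Phi_1\widehat\Phi_2$ has a $Q$-sample representation with bound $K_0^2$. Lemma~\ref{lem:two} therefore gives a kernel $\Psi$ of rank $m$ with
\begin{equation}\label{eq:excess}
\E\big(\|\Phi(\Sigma)-\Psi(\Sigma)\|_\infty-3a_\ell\big)_+\le K\cdot K^\ell\beta\qquad\text{for every }\Sigma\in\cK .
\end{equation}

\emph{Restoring the sample count.} Let $\overline\Psi=\Psi\cdot\min\{1,2/\|\Psi\|_\infty\}$. Since $\|\Phi\|_\infty=1$ and $3a_\ell\le1$, the quantity $\|\overline\Psi-\Psi\|_\infty$ is at most the positive part in \eqref{eq:excess}. Define
\[
\widehat\Phi(GG^\top)=\sum_\cI c_\cI\,\E_O\overline\Psi(GOJ_\cI O^\top G^\top).
\]
Each $J_\cI$ has rank $2m$, so each term uses only $2m$ columns of $O$. These columns have the law of $Z(Z^\top Z)^{-1/2}$ for a Gaussian $Z$ with $2m$ columns. Hence $\widehat\Phi$ has a $2m$-sample representation with bound $K_0$.

By Lemma~\ref{lem:interp}, the same formula with $\Psi$ in place of $\overline\Psi$ equals $\E_O\Psi(GOJO^\top G^\top)$. The block reads at most $d2^L$ samples and $(1-\varepsilon)I\preceq J\preceq I$. Pinsker's inequality thus gives
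\[
\|\Phi(GOJO^\top G^\top)-\Phi(GG^\top)\|_\infty\le\varepsilon d\,2^{L/2}\le4^{-L}.
\]
All covariances used here are at most $GG^\top$, so they lie in $\cK$. Applying \eqref{eq:excess} to each of them and using $\sum|c_\cI|\le K$ proves \eqref{eq:ind} for $\ell+1$. The factor lost does not depend on $\ell$, because $K_0$ does not.

\emph{The last mask.} Let $U=U_{2L+1}$ and $\Sigma=GG^\top\in\cK_k$. By \eqref{eq:ind} with $\ell=L$ and by \eqref{eq:par},
\[
\alpha(\Sigma)=\E f\big((Z_1;UZ_1+\eta GZ_2),\ Z_1^\top Z_1+Z_2^\top Z_2\big)+o(1).
\]
Here $Z_1,Z_2\in\R^{k\times2m}$ are standard Gaussian, $|f|\le K_0$, and $f$ does not depend on $U$ or $\Sigma$.

Dropping the conditioning on $U$ changes the mean by at most $Ke^{-d^3}$. Given $Z_1$, the rows of $UZ_1$ are then independent with law $N(0,Z_1^\top Z_1)$. Removing the shift $\eta GZ_2$ therefore changes the mean by at most
\[
K\eta\,\E\|GZ_2(Z_1^\top Z_1)^{-1/2}\|\le K\eta d^3=o(1).
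\]
What remains does not depend on $\Sigma$.
\end{proof}

\section{Proof of Corollary~\ref{cor:reg}}

\begin{proof}
From a padded tower sample $\xi\in\R^d$ and fresh standard normals $g,g'$, form
\[
x=\xi+d^{-1}\eta^{2L+1}g\,e_d,\qquad y=g+\sigma g'.
\]
Suppose the tower is over $\mathrm{diag}(1,\dots,1,0)$. Then $x$ follows the tower over $\mathrm{diag}(1,\dots,1,d^{-2})$. By \eqref{eq:tower}, its condition number is at most $2^p$, and $g=x^\top\theta^*$ for some $\theta^*$. This defines the hard distribution.

With $t=d^{-1}\eta^{2L+1}\widehat\theta_d$, the error of $\widehat\theta$ equals $\E_\xi(\xi^\top\widehat\theta)^2+(t-1)^2$. Run the learner, read one more sample $\xi$, and accept if $t\ge1/2$ and $|\xi^\top\widehat\theta|\le\sqrt d$. Whenever the error is at most $1/4$, this test accepts with probability $1-o(1)$.

On the tower over $I$, the condition $t\ge1/2$ forces $\xi^\top\widehat\theta$ to have variance at least $d^2/4$. There the test accepts with probability $O(d^{-1/2})$. By Theorem~\ref{thm:core}, the learner succeeds with probability $o(1)$.
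\end{proof}

\section{Supporting Lemmas}

\begin{lemma}\label{lem:net}
If $Q\le a\le d$ and $t\ge2a$, then $\int_{\R^{a\times Q}}\det(I+\Xi^\top\Xi)^{-t}d\Xi\le K$. Every shape is within a factor $3Q^2$, in the semidefinite order, of a member of $\cG$. Moreover, $\sum_{\Gamma\in\cG}\det(\Gamma)^{-2Q}\le K$.
\end{lemma}

\begin{proof}
For $B\succ0$ and $t\ge a/2+2$, the standard beta integral gives
\[
\int_{\R^a}\det(B+\xi\xi^\top)^{-t}d\xi\le\pi^{a/2}\det(B)^{1/2-t}.
\]
Integrating one column at a time proves the first claim. For the second, write the shape as $I+NN^\top$ and round the entries of $N$. This changes $N$ by at most $Q/2$ in norm. The same comparison bounds the sum by $K$ times the integral with $a=Q$.
\end{proof}

The next lemma treats keys with only $h$ rows. For a family $f$ on $\R^{(k+h)\times Q}$ and a shape $\Gamma$, define the energy $\cE(f,\Gamma)=\int\sum_ve_v(X_0)^{1/2}dX_0$, where
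\[
e_v(X_0)=\avg_{X,X'\in X_0+\ball_\Gamma}|f_v(X)f_v(X')|\,\det\big(\Gamma(Z-Z')^\top(Z-Z')\big)^{-40h}.
\]
For an $h\times h$ matrix $\Lambda\succeq I$, let $N(f,\Gamma;U,\Lambda)\in[0,\infty]$ be the least $N$ such that, for every $\Delta$,
\[
\sum_v\big|(1-\tau_\Delta)^{2h}P_{f_v}(y)\big|\le N\,\|\Lambda^{1/2}\Delta\Gamma^{1/2}\|^{2h}\qquad\text{for almost every }y.
\]

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $(f,\Gamma)$ be random, with a law that does not depend on $U$. For every admissible $U\in\R^{h\times k}$ outside a set of Gaussian measure at most $\eta^{3rh}$, there is $\Lambda\succeq I$ with $\det\Lambda\le3\eta^{-3r}$ and
\[
\E_{f,\Gamma}N(f,\Gamma;U,\Lambda)\le K\eta^{-3rQ}\big(1+\E_{f,\Gamma}\cE(f,\Gamma)\big).
\]
\end{lemma}

\begin{proof}
Since $N$ is nonincreasing in $\Lambda$, any $\Lambda$ may be enlarged slightly to a rational matrix. So the exceptional set and the choice of $\Lambda$ can be taken measurable. It suffices to show that every Borel set $\mathcal B$ of admissible matrices with Gaussian measure at least $\eta^{3rh}$ contains a matrix satisfying the conclusion.

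\emph{Choice of $\Lambda$.} Consider the laws of $U_0+\Lambda^{-1/2}W_0$, where $W_0$ is standard Gaussian and $\Lambda\succeq I$. Choose one for which $\PP(\mathcal B)\det(\Lambda)^{-h}$ is at least half its supremum, and draw $U$ from it. Comparison with the standard law gives $\det\Lambda\le2\eta^{-3r}$.

Write $D_\Lambda(\Xi)=\det(I+\Xi^\top\Lambda^{-1}\Xi)$. For $\Xi,\Xi'\in\R^{h\times Q}$, let $\Omega=U^\top\Xi+W$ and $\Omega'=U^\top\Xi'+W'$, with independent standard Gaussian $W,W'$. Given $\Omega$, the law of $U$ is of the same type, with precision $\Lambda_1=\Lambda+\Xi\Xi^\top$. Given also $\Omega'$, its precision is $\Lambda_1+\Xi'\Xi'^\top$. By the choice of the law,
\begin{equation}\label{eq:post}
\PP(\mathcal B\mid\Omega,\Omega')\le2\,\PP(\mathcal B)\,D_\Lambda(\Xi)^hD_{\Lambda_1}(\Xi')^h .
\end{equation}

\emph{First Fourier estimate.} Fix $(f,\Gamma)$. Let $f_{v,X_0}=f_v\mathbf 1_{X_0+\ball_\Gamma}/\mathrm{vol}(\ball_\Gamma)$, so that $f_v=\int f_{v,X_0}dX_0$. Define
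\[
\varphi_{v,X_0}=\Big|\int f_{v,X_0}(X)\exp\Big(\tfrac12\|Z-Z_0\|_\Gamma^2-i\langle\Xi,Y\Gamma^{1/2}\rangle+i\langle\Omega,(Z-Z_0)\Gamma^{1/2}\rangle\Big)dX\Big|.
\]
Averaging inside the modulus over $W$ cancels the real exponential. Hence $|\widehat{P_{f_{v,X_0}}}(\Xi\Gamma^{1/2})|\le\E_W\varphi_{v,X_0}$.

Expand $\varphi_{v,X_0}^2$ as a double integral and average over $\Omega$. The oscillating factor has mean of modulus $e^{-\tr B/2}$, where $B$ is the $Q\times Q$ Gram matrix of
\[
(Z-Z')\Gamma^{1/2}(I+\Xi^\top\Lambda^{-1}\Xi)^{1/2}.
\]
Since $e^{-\tr B/2}\le K\det(B)^{-40h}$, we obtain $\E\varphi_{v,X_0}^2\le Ke_v(X_0)D_\Lambda(\Xi)^{-40h}$.

Put $w(X_0)=\sum_v\varphi_{v,X_0}$. This function depends on $U$ only through $\Omega$. It is at most $e^{1/2}$, vanishes for $\|X_0\|>2$, and satisfies
\begin{equation}\label{eq:w}
\E\|w\|_{L^1}\le K\,\cE(f,\Gamma)\,D_\Lambda(\Xi)^{-20h}.
\end{equation}

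\emph{Second Fourier estimate.} Let
\[
\varphi'=\Big|\int w(X)\exp\big(\tfrac12\|Z\|^2-i\langle\Xi',Y\rangle+i\langle\Omega',Z\rangle\big)dX\Big|.
\]
As before, $|\widehat{P_w}(\Xi')|\le\E_{W'}\varphi'$. Expand the square, average given $\Omega$, bound one copy of $w$ by a constant on its support, and integrate the Gaussian factor over $Z-Z'$. This gives
\begin{equation}\label{eq:w2}
\E[\varphi'^2\mid\Omega]\le K\|w\|_{L^1}D_{\Lambda_1}(\Xi')^{-k/2}.
\end{equation}

\emph{Combining the estimates.} For admissible $U$, the function $P_{f_{v,X_0}}$ vanishes unless $\|y-Y_0+UZ_0\|_\Gamma\le2d^2$. Also $\|\Lambda^{-1/2}\Xi\|^2\le D_\Lambda(\Xi)$. Fourier inversion of each piece therefore gives
\[
\frac{\sum_v|\partial_\Delta^{2h}P_{f_v}(y)|}{\|\Lambda^{1/2}\Delta\Gamma^{1/2}\|^{2h}}\le\det(\Gamma)^{h/2}\int D_\Lambda(\Xi)^h\,\E_W\!\!\int_{\|y-Y_0+UZ_0\|_\Gamma\le2d^2}\!\!w(X_0)\,dX_0\,d\Xi .
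\]
The inner integral is the integral of $P_w$ over a set of volume at most $K\det(\Gamma)^{-h/2}$. Since $P_w\le\int|\widehat{P_w}|$ almost everywhere,
\[
N(f,\Gamma;U,\Lambda)\le K\iint D_\Lambda(\Xi)^h\,\E_{W,W'}\varphi'\;d\Xi\,d\Xi' .
\]
When the right side is finite, it also shows that the inversions converge absolutely, so the derivatives exist after a change on a null set.

Now average over $U$ conditioned on $\mathcal B$. Since $\varphi'$ is a function of $(\Omega,\Omega')$, the bounds \eqref{eq:post}--\eqref{eq:w2} give
\[
\E[N\mid\mathcal B]\le K\cE^{1/2}\iint D_\Lambda(\Xi)^{-8h}D_{\Lambda_1}(\Xi')^{-24h}d\Xi'd\Xi\le K\cE^{1/2}\det(\Lambda)^Q .
\]
The last step uses Lemma~\ref{lem:net} twice, together with $\det\Lambda_1=D_\Lambda(\Xi)\det\Lambda$. Averaging over $(f,\Gamma)$ shows that some $U\in\mathcal B$ satisfies the conclusion.
\end{proof}

From now on $n$ is a multiple of $h$, with $n+k\le d$. We divide the rows of $U$, $Y$ and $y$ into blocks of height $h$. A subscript $j$ selects block $j$, and $-j$ selects all other blocks. Given $U_{-j}$ and $y_{-j}$, the \emph{slice} of a function $g$ is $g\circ\iota$, where
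\[
\iota(Z;Y_j)=(Z;\,Y_j;\,U_{-j}Z+y_{-j})
\]
with the rows in their original order. With key $U_j$, we have $P_{g\circ\iota}(y_j)=P_g(y)$.

\begin{lemma}[Splitting]\label{lem:split}
Let $(g_v)_{v\in\cV}$ be a family with $|\cV|\le\eta^{-rh}$, and let $\cG_0=\{\Gamma\in\cG:\det\Gamma\le2\eta^{-r}\}$. Then $|\cG_0|\le\eta^{-O(rQ)}$. Each $g_v$ splits into disjointly supported parts $(g_{v,\Gamma})_{\Gamma\in\cG_0}$, not depending on $U$, such that for all $j,y,\Gamma$ and standard Gaussian $U$,
\[
\E\Big[\cE\big((g_{v,\Gamma}\circ\iota)_v,\Gamma\big)^\nu\,\mathbf 1\{\|U_{-j}\|\le d^2\}\Big]\le K^\nu .
\]
\end{lemma}

\begin{proof}
The bound on $|\cG_0|$ follows from Lemma~\ref{lem:net}. Put
\[
a_v(X,\Gamma)=|\cV|^{-1}+\avg_{X+\ball_\Gamma}|g_v| .
\]
The \emph{type} of $(v,X)$ is the first maximizer, in a fixed enumeration of $\cG$, of $a_v(X,\Gamma)\det(\Gamma)^{-h}$. Comparison with $\Gamma=I$ shows that it exists and lies in $\cG_0$. Let $g_{v,\Gamma}$ be the restriction of $g_v$ to the points of type $\Gamma$.

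\emph{The parts are spread.} Fix $\Gamma$ and put $u_v=|g_{v,\Gamma}|/a_v(\cdot,\Gamma)$. For every $\Gamma'\succeq\Gamma$ and every $X_1$,
\begin{equation}\label{eq:spread}
\avg_{X_1+\ball_{\Gamma'}}u_v\le K(\det\Gamma'/\det\Gamma)^h .
\end{equation}
To see this, choose $\Gamma''\in\cG$ comparable to $\Gamma'$ and cover the ball by $K$ translates of $\frac12\ball_{\Gamma''}$. If a translate contains a point $X$ of type $\Gamma$, then it lies in $X+\ball_{\Gamma''}$. Its $|g_v|$-mass is thus at most
\[
\mathrm{vol}(\ball_{\Gamma''})\,a_v(X,\Gamma)\,(\det\Gamma''/\det\Gamma)^h .
\]
Taking the infimum over such $X$ in each translate gives \eqref{eq:spread}.

\emph{Removing the square root.} In the rest of the proof, $X_0,X,X'$ lie in $\R^{(k+h)\times Q}$. Let $\bar a_v(X_0)$ be $|\cV|^{-1}$ plus the average of $|g_v|$ over $\iota X_0+d^3\ball_\Gamma$. Then $\sum_v\bar a_v\le2$. If $\|U_{-j}\|\le d^2$ and $X'\in X_0+\ball_\Gamma$, then $a_v(\iota X',\Gamma)\le K\bar a_v(X_0)$. The inequality $e_v^{1/2}\le\bar a_v+e_v/\bar a_v$, used for $\|X_0\|\le2$, yields
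\[
\cE\le K+K\int\sum_v|g_v(\iota X)|\,\mathcal F_v(X)\,dX,
\]
where
\[
\mathcal F_v(X)=\avg_{X'\in X+2\ball_\Gamma}u_v(\iota X')\det\big(\Gamma(Z-Z')^\top(Z-Z')\big)^{-40h}.
\]

\emph{A conditional bound.} Let $E\subset\R^k$ be a subspace of dimension at most $h$ that contains the columns of $Z$. Condition on $U_E=U_{-j}\mathrm{Proj}_E$, and suppose $\|U_E\|\le d^2$. We claim that
\begin{equation}\label{eq:cond}
\E[\mathcal F_v(X)\mid U_E]\le K .
\end{equation}
Write $X'=X+\xi\Gamma^{-1/2}$, with $\xi$ uniform in the ball of radius $2$, and let $\xi_Z$ be the first $k$ rows of $\xi$. Then
\[
\iota X'=\iota X+(\xi;\zeta)\Gamma^{-1/2},\qquad\zeta=U_{-j}\xi_Z,
\]
and $\iota X$ is fixed by the conditioning. Given $\xi$, the matrix $\zeta-U_E\xi_Z$ has independent centered Gaussian rows with covariance $\Theta=\xi_Z^\top\mathrm{Proj}_{E^\perp}\xi_Z\preceq4I$. The determinant weight in $\mathcal F_v$ is at most $\det(\Theta)^{-40h}$.

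Fix $\Gamma'\in\cG$ and restrict to the event that $4\Theta^{-1}$ is within a factor $3Q^2$ of $\Gamma'$. On this event the density of $(\xi;\zeta)$ is at most $K\det(\Gamma')^{(n-h)/2}\psi$, where
\[
\psi=\exp\Big(-d^{-3}\big(\|\xi\|+\|\mathrm{Proj}_{E^\perp}\xi_Z\|_{\Gamma'}+\|\zeta-U_E\xi_Z\|_{\Gamma'}\big)\Big).
\]
We have $\int\psi\le K\det(\Gamma')^{-(n-h)/2-(k-h)/2}$. A translation by an element of $\ball_{\Gamma'}$ changes $\psi$ by a factor at most $2$. So, when integrating against $\psi$, we may replace $u_v$ by its averages over such translates. These are at most $K\det(\Gamma')^h$, by \eqref{eq:spread} applied to $\Gamma^{1/2}\Gamma'\Gamma^{1/2}$. The event therefore contributes at most $K\det(\Gamma')^{40h+h-99h/2}$. Summing over $\Gamma'$ with Lemma~\ref{lem:net} proves \eqref{eq:cond}.

\emph{The moment.} Expand the $\nu$-th power of the integral over tuples $(v_t,X_t,X_t')_{t\le\nu}$. Let $E$ be spanned by the columns of all the $Z$-parts except that of $X'_\nu$, so that $\dim E\le2\nu Q\le h$. Relax the indicator to $\mathbf 1\{\|U_E\|\le d^2\}$. Every factor other than the last average is then determined by $U_E$, and that average contributes at most $K$ by \eqref{eq:cond}. Next relax the indicator by dropping $X_\nu$ from $E$, and use $\int\sum_v|g_v(\iota X_\nu)|dX_\nu\le K$. Repeating this $\nu$ times proves the lemma.
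\end{proof}

\begin{lemma}[One mask]\label{lem:one}
Let $g=(g_v)_{v\in\cV}$ be a family with $|\cV|\le\eta^{-rh}$, and write $P=(P_{g_v})_v$. For every admissible $U$ outside a set of Gaussian measure at most $\eta^{2rh}$, there is $\widetilde P:\R^{n\times Q}\to\R^\cV$ with the following properties.
\begin{enumerate}
\item It is a sum of $|\cG_0|$ Borel functions, each bounded by $K$ in $\ell_1$. Each depends on $y$ only through a pair $(B^\top y,yC)$, where $B,C$ have at most $m$ columns in total.
\item The set $\{x:\|x\|\le1,\ \|P(\eta x)-\widetilde P(\eta x)\|_1>\eta^{1/3}\}$ has Lebesgue measure at most $\eta^{h/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $g$ by Lemma~\ref{lem:split} and put $\bar g_\Gamma=\sum_v|g_{v,\Gamma}|$. Then $\sum_\Gamma P_{\bar g_\Gamma}\le K$ everywhere. Let $C_\Gamma\subset\R^Q$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $\eta^{-1/4}$. Its dimension is at most $5r$. For subspaces $B_j\subset\R^h$, chosen below, put
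\[
E_{\Gamma,j}=B_j^\perp\otimes C_\Gamma^\perp,\qquad E_\Gamma=\bigoplus_jE_{\Gamma,j}\subset\R^{n\times Q}.
\]
Note that $E_\Gamma\subset E_I$.

\emph{A reference law.} Call a centered Gaussian law of $y$ \emph{relevant} if its blocks are independent and block $j$ has covariance
\[
\eta^2I+\eta c_j\mathrm{Proj}_{E_{\Gamma,j}}+\eta c_j'\mathrm{Proj}_{E_{I,j}}
\]
for some $\Gamma\in\cG_0$ and integers $0\le c_j,c_j'\le16h^2$. Let $\mu$ be the uniform mixture of the at most $K|\cG_0|$ relevant laws obtained when all $B_j=0$. It does not depend on $U$.

Suppose $\sum_j\dim B_j\le m$. Setting the $B_j$ to zero enlarges the covariance only on a subspace of dimension at most $mQ$, and by a factor at most $\eta^{-2}$. Hence every relevant law is at most $\eta^{-O(mQ)}\mu$.

\emph{Choice of $B_j$.} Fix $j$ and $U_{-j}$. Draw $y\sim\mu$ and a uniform $\Gamma\in\cG_0$. With equal probabilities, select either the sliced family $(g_{v,\Gamma}\circ\iota)_v$ with shape $\Gamma$, or the single function $\bar g_\Gamma\circ\iota$ with shape $I$.

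The second choice has energy at most $K$, because $k>80h+Q$. By Lemma~\ref{lem:split} and the inequalities of Jensen and Markov, the mean energy is at most $K\eta^{-3rh/\nu}=\eta^{-O(rQ)}$, except on a set of $U_{-j}$ of measure $\eta^{3rh}$. Lemma~\ref{lem:smooth}, applied to $U_j$, then gives $\Lambda_j$ for which the mean of $N$ is at most $\eta^{-O(rQ)}$. Over all blocks, the exceptional measure is at most $2(d/h)\eta^{3rh}\le\eta^{2rh}$.

Let $B_j$ be spanned by the eigenvectors of $\Lambda_j$ with eigenvalue above $\eta^{-1/4}$. Then $\dim B_j\le13r$, so $\sum_j\dim B_j+\dim C_\Gamma\le m$. Moreover,
\begin{equation}\label{eq:soft}
\|\Lambda_j^{1/2}\Delta\Gamma^{1/2}\|\le\eta^{-1/4}\|\Delta\|\qquad(\Delta\in E_{\Gamma,j}).
\end{equation}

\emph{Smoothing.} Let $\zeta_j$ be $\eta^{1/2}$ times a standard Gaussian on $E_{\Gamma,j}$, and define
\[
\Pi_{\Gamma,j}=1-\E(1-\tau_{\zeta_j})^{2h}=\sum_{t=1}^{2h}(-1)^{t+1}\binom{2h}t\E\,\tau_{t\zeta_j},\qquad\Pi_\Gamma=\prod_j\Pi_{\Gamma,j}.
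\]
Let $\lambda_\Gamma$ be the centered Gaussian law on $E_\Gamma$ with covariance $16h^2\eta I$. The operator $\Pi_\Gamma$ is convolution with a signed density $\varkappa$ on $E_\Gamma$. This density is a combination of Gaussians with standard deviations between $\eta^{1/2}$ and $2h\eta^{1/2}$, with total absolute weight at most $K$. Therefore, for $\Delta\in E_\Gamma$ with $\|\Delta\|\le\eta$,
\begin{equation}\label{eq:kernel}
|\varkappa|\le K\lambda_\Gamma,\qquad|\tau_\Delta\varkappa-\varkappa|\le K\eta^{1/2}\lambda_\Gamma .
\end{equation}

Define the remainder
\[
\mathcal R=\sum_{\Gamma,v}\big|(1-\Pi_\Gamma)P_{g_{v,\Gamma}}\big|+\sum_\Gamma\lambda_\Gamma*\big|(1-\Pi_I)P_{\bar g_\Gamma}\big|.
\]
We bound its mean at $y\sim N(0,\eta^2I)$. Expand
\[
1-\Pi_\Gamma=\sum_j\Big(\prod_{i<j}\Pi_{\Gamma,i}\Big)(1-\Pi_{\Gamma,j}),
\]
and likewise for $\Pi_I$. For each $\Gamma$, this gives terms of total weight at most $K$. Each term is a difference of order $2h$ in a single block $j$, evaluated at a point with a relevant law. By \eqref{eq:soft} and the definition of $N$, its sum over $v$ is at most $N\,\E(\eta^{-1/4}\|\zeta_j\|)^{2h}\le KN\eta^{h/2}$. Comparing the relevant law with $\mu$ and using \eqref{eq:par}, we obtain
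\begin{equation}\label{eq:rem}
\E\,\mathcal R(y)\le\eta^{h/2-O(mQ)}\le\eta^{h/3}.
\end{equation}

\emph{The approximation.} Set
\[
\widetilde P_v(y)=\sum_{\Gamma\in\cG_0}\big(\Pi_\Gamma P_{g_{v,\Gamma}}\big)\big(y-\mathrm{Proj}_{E_\Gamma}y\big).
\]
This has the first property. For $\|y\|\le\eta$, the second bound in \eqref{eq:kernel} shows that removing $\mathrm{Proj}_{E_\Gamma}y$ changes the $\Gamma$-term by at most $K\eta^{1/2}(\lambda_\Gamma*P_{\bar g_\Gamma})(y)$ in $\ell_1$. By the first bound in \eqref{eq:kernel},
\[
\lambda_\Gamma*P_{\bar g_\Gamma}\le\lambda_\Gamma*\big|(1-\Pi_I)P_{\bar g_\Gamma}\big|+K\,\lambda_\Gamma*\lambda_I*P_{\bar g_\Gamma}.
\]
Now $\lambda_\Gamma*\lambda_I\le K\lambda_I*\lambda_I$, and the latter measure does not depend on $\Gamma$. So the last terms sum over $\Gamma$ to at most $K$, with no factor $|\cG_0|$. Altogether,
\[
\|P(y)-\widetilde P(y)\|_1\le\mathcal R(y)+K\eta^{1/2}\qquad(\|y\|\le\eta).
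\]
The standard Gaussian density is at least $1/K$ on the unit ball. The second property follows from \eqref{eq:rem} and Markov's inequality.
\end{proof}

Lemma~\ref{lem:one} leaves an exceptional set of inputs for each memory state. A second mask makes all these sets unlikely at once.

\begin{lemma}[Two masks]\label{lem:two}
Let $n\ge2k$, and let $\Phi$ be a kernel in dimension $n+k$ that has a $Q$-sample representation with bound $K$. There is a kernel $\Psi$ of rank $m$ in dimension $n-k$, depending on two independent keys $U,U'$, such that
\[
\E\,\|\Phi(\mask_U\mask_{U'}\Sigma)-\Psi(\Sigma)\|_\infty\le\beta\qquad\text{for every }\Sigma\in\cK_{n-k}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma=GG^\top$. Let $Z_1,Z_2,Z_3$ be standard Gaussian with $Q$ columns and $k$, $k$, $n-k$ rows. Put
\[
x=(Z_2;\,U'Z_2+\eta GZ_3),\qquad\omega=Z_2^\top Z_2+Z_3^\top Z_3 .
\]
Applying the representation to the triangular factor of the covariance gives
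\[
\Phi(\mask_U\mask_{U'}\Sigma)=\E F\big((Z_1;UZ_1+\eta x),\ Z_1^\top Z_1+\omega\big).
\]

\emph{Definition of $\Psi$.} Let $R=d^5$ and $K_1=R^{kQ}\max\{1,\sup\|F\|_\infty\}$. Let $\mathsf n$ be the standard Gaussian density on $\R^{k\times Q}$. For a row $s$ and a value of $\omega$, define the family
\[
g_v(X)=K_1^{-1}R^{kQ}\,\mathsf n(RZ)\,F_{sv}(RX,\,R^2Z^\top Z+\omega)\,\mathbf 1\{\|X\|\le1\}.
\]
If $\tr\omega\le d^4$, then $\|x\|\le R$, and the mean over $Z_1$ of row $s$ equals $K_1P(\eta x/R)$ up to an $\ell_1$ error $Ke^{-d^3}$. Also $\PP(\tr\omega>d^4)\le e^{-d^3}$.

Let $\widetilde P_{s,\omega}$ be given by Lemma~\ref{lem:one}. Set it to zero if $U$ is exceptional for $(s,\omega)$ or if $\tr\omega>d^4$. All choices made in the lemmas are from countable sets, so they are measurable in $\omega$. Define row $s$ of $\Psi(\Sigma)$ to be $K_1\E_{Z_2,Z_3}\widetilde P_{s,\omega}(\eta x/R)$.

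Replacing $Z_3$ by $OZ_3$, for an independent Haar matrix $O$, changes neither its law nor $\omega$. Conditioning on $(Z_2,Z_3)$ then shows that $\Psi$ has rank $m$.

\emph{The exceptional sets are small.} Let $\mathcal Y_s$ be the set of pairs $(x,\omega)$ with $\|x\|\le R$ and $\tr\omega\le d^4$ at which $\|P(\eta x/R)-\widetilde P_{s,\omega}(\eta x/R)\|_1>\eta^{1/3}$. This set depends on $U$ but not on $U'$.

The Lebesgue measure of the $\omega$ for which $U$ is exceptional, summed over $s$, has mean at most $K2^S\eta^{2rh}\le K\eta^{rh}$. So, except with probability $\eta^{h/2}$ over $U$, every $\mathcal Y_s$ has Lebesgue measure at most $\eta^{h/5}$. Fix such a $U$.

\emph{The exceptional sets are rarely hit.} Let $\pi_s=\PP((x,\omega)\in\mathcal Y_s\mid U')$. Then $\E\pi_s^\nu$ is the probability that $\nu$ independent draws of $(Z_2,Z_3)$, with a common $U'$, all land in $\mathcal Y_s$. At the cost of a factor $2$, take $U'$ to be unconditioned Gaussian.

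Condition on the earlier draws and on the restriction of $U'$ to the span $E$ of the columns of their matrices $Z_2$. We have $\dim E\le h$. For the current draw, put $\Theta=Z_2^\top\mathrm{Proj}_{E^\perp}Z_2$ and $t=\eta^{h/(5d)}$. The determinant of $\Theta$ is a product of independent chi-square variables with at least $98h$ degrees of freedom. Thus $\E\det(\Theta)^{-h}\le1$ and $\PP(\det\Theta<t)\le t^h$.

On the event $\det\Theta\ge t$, the pair $(x,\omega)$ has density at most $Kt^{-d/2}$ on $\mathcal Y_s$. Indeed, $Z_2$ has density at most $1$, the Wishart matrix $Z_3^\top Z_3$ has density at most $K$ in this range, and given $(Z_2,Z_3)$ the matrix $U'Z_2$ has density at most $t^{-d/2}$. So each draw lands in $\mathcal Y_s$ with conditional probability at most
\[
t^h+Kt^{-d/2}\eta^{h/5}\le\eta^{h^2/(6d)} .
\]
It follows that
\[
\E\max_s\pi_s\le\Big(\sum_s\E\pi_s^\nu\Big)^{1/\nu}\le\eta^{h^2/(6d)-O(rQ)} .
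\]

Finally, $\|P-\widetilde P_{s,\omega}\|_1\le\eta^{-O(rQ)}$ everywhere. The expected error is therefore at most
\[
K\eta^{1/3}+Ke^{-d^3}+\eta^{-O(rQ)}\big(\eta^{h/2}+\eta^{h^2/(6d)}\big),
\]
which is at most $\beta$ by \eqref{eq:par}.
\end{proof}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $n$ be even with $2m\le n\le d$. Put $\varepsilon=8^{-L}/d$ and $\lambda_i=1-\varepsilon i/n$ for $1\le i\le n/2$. Let $J$ be the diagonal matrix that lists each $\lambda_i$ twice. For an $m$-element set $\cI\subset\{1,\dots,n/2\}$, let $J_\cI$ keep only the entries with $i\in\cI$, and let
\[
c_\cI=\prod_{i\in\cI,\ l\notin\cI}\frac{\lambda_i}{\lambda_i-\lambda_l}.
\]
Then $\sum_\cI|c_\cI|\le K$. For every kernel $\Psi$ of rank $m$, every $G$, and Haar orthogonal $O$,
\[
\E\,\Psi(GOJO^\top G^\top)=\sum_\cI c_\cI\,\E\,\Psi(GOJ_\cI O^\top G^\top).
\]
\end{lemma}

\begin{proof}
We have $\sum|c_\cI|\le2^n(n/\varepsilon)^{mn}=\exp(O(dmL))\le K$.

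The symmetric polynomials in $t_1,\dots,t_m$ of degree at most $n/2-m$ in each variable form a space of dimension $\binom{n/2}m$. This space contains $q_\cI=\prod_{l\notin\cI}\prod_j(1+\lambda_lt_j)$. At the point $(-1/\lambda_i)_{i\in\cI'}$, the polynomial $q_\cI$ equals $1/c_\cI$ if $\cI'=\cI$ and vanishes otherwise. So the $q_\cI$ form a basis, and $1=\sum c_\cI q_\cI$. Taking the $t_j$ to be the eigenvalues of an $m\times m$ matrix $T\succ0$ and dividing, we get
\begin{equation}\label{eq:pf}
\prod_i\det(I+\lambda_iT)^{-1}=\sum_\cI c_\cI\prod_{i\in\cI}\det(I+\lambda_iT)^{-1}.
\end{equation}

Let $V$ be a uniformly random $n\times m$ matrix with orthonormal columns. For $\Theta\succeq0$, put
\[
\psi(\Theta)=\E e^{-\tr(\Theta V^\top JV)/2}-\sum_\cI c_\cI\,\E e^{-\tr(\Theta V^\top J_\cI V)/2}.
\]
If $\Theta$ is an independent Wishart matrix with $n$ degrees of freedom and scale $T$, then $V\Theta^{1/2}$ has independent $N(0,T)$ rows. Thus \eqref{eq:pf} says that $\E\psi(\Theta)=0$ for every $T\succ0$. By uniqueness of Laplace transforms and continuity, $\psi\equiv0$. Using uniqueness once more,
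\[
\mathrm{law}(V^\top JV)=\sum_\cI c_\cI\,\mathrm{law}(V^\top J_\cI V).
\]

Let $O'$ be another independent Haar matrix, and put $W=OJ^{1/2}O'$ and $W_\cI=OJ_\cI^{1/2}O'$. Fix an $n\times m$ matrix $V_0$ with orthonormal columns. The matrices $WV_0$ and $W_\cI V_0$ are invariant in law under left rotations, so their laws depend linearly on the laws of their Gram matrices. Hence
\[
\E e^{i\langle\Xi,W\rangle}=\sum_\cI c_\cI\,\E e^{i\langle\Xi,W_\cI\rangle}\qquad\text{whenever }\mathrm{rank}\,\Xi\le m .
\]
If $B$ and $C$ have at most $m$ columns in total, every linear functional of $(B^\top GW,GWC)$ equals $\langle\Xi,W\rangle$ for such a $\Xi$. So the law of this pair is the same signed combination of the laws obtained from the $W_\cI$. Integrating the functions in the definition of rank proves the identity.
\end{proof}

\end{document}
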